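# Contracting Implicit Recurrent Neural Networks: A Stability Proof by Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Revay and Manchester showed that one linear matrix inequality per layer makes an implicit recurrent neural network contracting. Their proof takes a Schur complement at each layer and uses a convexifying bound to compare a sequence of storage functions. We give a proof that needs none of these. For the transposed layer, the implicit parameters cancel out of the inequality exactly, and the only estimate left is $d^2\le1$ for an activation slope $d$. The proof covers all depths, widths and admissible activations, allows non-strict inequalities, and gives the same metric and rate. We also correct two misprints in the original statement and show that both corrections are necessary.

**Keywords:** Contraction, Stability, Recurrent Neural Network, Linear Matrix Inequality

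## Notation

For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semi-definite, and $X\prec Y$ that it is positive definite. The positive definite diagonal matrices form the set $\mathbb D_+$. We write $|v|$ for the Euclidean norm. The spectral norm $\|N\|=\max_{|a|=|b|=1}a^\top Nb$ is unchanged by transposition, so

$$
NN^\top\preceq\lambda I\quad\Longrightarrow\quad |Nv|^2\le\lambda|v|^2\ \text{ for all } v. \tag{1}
$$

## 1 Introduction

A recurrent neural network (RNN) fitted to data can be unstable even when the system behind the data is stable. Miller and Hardt (2019) prevent this by bounding the spectral norm of the recurrent weights. Revay and Manchester (2020) introduced a larger convex family, the contracting implicit RNNs (ci-RNNs), and their Theorem 1 is its stability guarantee. This note gives a simpler proof of that theorem.

### 1.1 Contraction Analysis

Contraction (Lohmiller and Slotine, 1998) concerns trajectories of $x_{k+1}=f(x_k,u_k)$ that share an input. An infinitesimal displacement $\delta$ at $x$ is carried in one step to the directional derivative

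$$
\delta^+=\lim_{t\downarrow0}\frac{f(x+t\delta,u)-f(x,u)}{t}.
$$

The system is *contracting with rate $\lambda\in(0,1]$ in the metric $V$*, a positive definite quadratic form, if $V(\delta^+)\le\lambda V(\delta)$ always holds. Following Revay and Manchester, we include the non-expansive case $\lambda=1$.

Diagonal metrics suit activations that act coordinatewise. They have long been used for explicit networks (Kaszkurewicz and Bhaya, 2000; Buehner and Young, 2006). For one explicit layer with slopes in $[-1,1]$, Gokhale et al. (2026) reduce their contraction conditions to diagonal Schur stability and note its symmetry under transposition.

### 1.2 Convex Parametrizations

An auxiliary matrix $E$ can turn a stability condition into a linear matrix inequality (LMI) in the model and the certificate $P$ together. LMIs with a block $E+E^\top-P$ appear in de Oliveira et al. (1999) and, for time-varying systems, in Daafouz and Bernussou (2001).

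To recover stability from such an LMI, Revay and Manchester combine a Schur complement with the bound

$$
E+E^\top-P\preceq E^\top P^{-1}E, \tag{2}
$$

following Tobenkin et al. (2017). Revay et al. (2021) give a second route for one layer, monotone activations and a strict LMI, by embedding the ci-RNN in a larger model set. That route also uses Schur complements and (2).

For linear systems there is a more direct argument: de Oliveira et al. (1999) multiply the LMI on both sides by a rectangular matrix that cancels the auxiliary variable. The same cancellation underlies the multiplier argument of Manchester et al. (2021), which treats a different network structure and metric.

### 1.3 Contributions

We observe that this cancellation applies to the *transpose* of each ci-RNN layer. The resulting inequalities chain through the network, and one transposition at the end gives the theorem. The cancellation device and the use of diagonal metrics come from the works above. Our contribution is to combine them into a proof of the multilayer theorem without Schur complements, the bound (2) or layerwise storage functions.

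## 2 Model Set

The state evolves by $x_{k+1}=f_\theta(x_k,u_k)$, where $f_\theta$ is a network with $L$ layers:

$$
z^0=x,\qquad z^{\ell+1}=\phi(A_\ell z^\ell+B_\ell u+b_\ell)\quad(0\le\ell<L),\qquad f_\theta(x,u)=z^L. \tag{3}
$$

The hidden widths are arbitrary. The activation $\phi$ acts coordinatewise, and its scalar components may vary between units and layers. Each component $\phi_i$ is piecewise differentiable and slope-restricted to $[-1,1]$, that is, $|\phi_i(s)-\phi_i(t)|\le|s-t|$. The output map does not affect the state, so we omit it.

### 2.1 Implicit RNNs

An implicit RNN has invertible matrices $E_0,\dots,E_L$ and dynamics

$$
E_0h^0=x,\qquad E_{\ell+1}h^{\ell+1}=\phi(W_\ell h^\ell+B_\ell u+b_\ell)\quad(0\le\ell<L),\qquad f_\theta(x,u)=E_Lh^L. \tag{4}
$$

This is the network (3) with $z^\ell=E_\ell h^\ell$ and $W_\ell=A_\ell E_\ell$. A displacement $\delta_h$ of the implicit state $h^0$ corresponds to the displacement $\delta_x=E_0\delta_h$ of $x$.

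### 2.2 Contracting Implicit RNNs

The parameters $\theta$ belong to $\Theta_{ci}$ if $E_\ell+E_\ell^\top\succ0$ for every $\ell$ and there are $P_0,\dots,P_L\in\mathbb D_+$ with

$$
M_\ell:=\begin{pmatrix}E_\ell+E_\ell^\top-P_\ell&W_\ell^\top\\ W_\ell&P_{\ell+1}\end{pmatrix}\succeq0\quad(0\le\ell<L),\qquad P_L=\lambda P_0. \tag{5}
$$

Here and in the theorem we correct two misprints in the arXiv version of Revay and Manchester (2020). The last condition in (5) is printed there as $P_0=\lambda P_L$. The matrix $E_0^\top P_0^{-1}E_0$ is applied to $\delta_x$ in their statement, although their proof applies it to $\delta_h$. Section 4 shows that either misprint, taken literally, makes the statement false.

**Theorem 1 (Revay and Manchester).** *For every $\theta\in\Theta_{ci}$, the network (4) contracts with rate $\lambda$ in the metric*

$$
V(\delta_x)=\delta_x^\top P_0^{-1}\delta_x=\delta_h^\top E_0^\top P_0^{-1}E_0\,\delta_h .
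$$

*In fact, for all $x,\tilde x$ and $u$,*

$$
V\big(f_\theta(\tilde x,u)-f_\theta(x,u)\big)\le\lambda V(\tilde x-x). \tag{6}
$$

**Proof.** Run (3) from $x$ and from $\tilde x$. Then $\tilde z^{\ell+1}-z^{\ell+1}=D_\ell A_\ell(\tilde z^\ell-z^\ell)$, where the diagonal matrix $D_\ell$ holds the secant slopes of $\phi$ (take $0$ where the two arguments agree). Thus

$$
f_\theta(\tilde x,u)-f_\theta(x,u)=J(\tilde x-x),\qquad J=D_{L-1}A_{L-1}\cdots D_0A_0 .
$$

Since $W_\ell=A_\ell E_\ell$, the terms in $E_\ell$ and $W_\ell$ cancel in

$$
\begin{aligned}
0\preceq\begin{pmatrix}A_\ell&-I\end{pmatrix}M_\ell\begin{pmatrix}A_\ell^\top\\-I\end{pmatrix}
&=A_\ell(E_\ell+E_\ell^\top-P_\ell)A_\ell^\top-A_\ell W_\ell^\top-W_\ell A_\ell^\top+P_{\ell+1}\\
&=P_{\ell+1}-A_\ell P_\ell A_\ell^\top .
\end{aligned}\tag{7}
$$

The slopes lie in $[-1,1]$ and $P_{\ell+1}\in\mathbb D_+$, so

$$
(D_\ell A_\ell)P_\ell(D_\ell A_\ell)^\top\preceq D_\ell P_{\ell+1}D_\ell\preceq P_{\ell+1}. \tag{8}
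$$

Applying this for $\ell=0,\dots,L-1$ in turn gives $JP_0J^\top\preceq P_L=\lambda P_0$. Now (1), with $N=P_0^{-1/2}JP_0^{1/2}$ and $v=P_0^{-1/2}(\tilde x-x)$, gives (6). For the differential statement, put $\tilde x=x+t\delta_x$, divide by $t^2$ and let $t\downarrow0$. ∎

## 3 Method

The proof is complete as it stands. This section explains the choice of multiplier in (7) and compares the two arguments.

### 3.1 The Transposed Network

Backpropagation through (3) is the recursion $g^\ell=A_\ell^\top D_\ell g^{\ell+1}$, with derivatives in place of secant slopes. In implicit form it reads

$$
E_\ell^\top g^\ell=W_\ell^\top D_\ell g^{\ell+1}.
$$

This relation makes the $E_\ell$ and $W_\ell$ terms cancel when the quadratic form of $M_\ell$ is evaluated at $(g^\ell,-D_\ell g^{\ell+1})$. What remains shows that $(g^\ell)^\top P_\ell\,g^\ell$ cannot grow during the backward pass. The LMI is therefore already a statement about gradients, measured by $P_\ell$. The inverse in Theorem 1 appears because displacements are dual to gradients.

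### 3.2 Comparison with the Original Proof

The original proof is also short. It follows displacements forward, so it must pass from $P_\ell$ to $P_\ell^{-1}$ in every layer while $E_\ell$ is still present. This is the job of its two matrix lemmas.

| Step | Revay and Manchester (2020) | This note |
|---|---|---|
| Using the LMI | Schur complement, then the bound (2) | the identity (7) |
| Activation | slope bound | slope bound |
| Joining layers | introduce storage functions with matrices $E_\ell^\top P_\ell^{-1}E_\ell$ and sum their differences | chain (8), which involves only the given $P_\ell$, and transpose once |

Removing $E_\ell$ loses no information about the network. If $A_\ell P_\ell A_\ell^\top\preceq P_{\ell+1}$, then the choice $E_\ell=P_\ell$, $W_\ell=A_\ell P_\ell$ represents the same layer and satisfies

$$
M_\ell=\begin{pmatrix}I\\A_\ell\end{pmatrix}P_\ell\begin{pmatrix}I&A_\ell^\top\end{pmatrix}+\begin{pmatrix}0&0\\0&P_{\ell+1}-A_\ell P_\ell A_\ell^\top\end{pmatrix}\succeq0 .
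$$

## 4 Results on the Printed Statement

Two examples justify the corrections in Section 2.2. Both have $L=1$, the identity activation, and no input or bias.

### 4.1 The Rate

Take scalars $E_0=E_1=P_0=1$, $P_1=1/\lambda$ and $W_0=\lambda^{-1/2}$, with $0<\lambda<1$. The printed condition $P_0=\lambda P_1$ holds, and

$$
M_0=\begin{pmatrix}1&\lambda^{-1/2}\\ \lambda^{-1/2}&\lambda^{-1}\end{pmatrix}\succeq0 .
$$

Yet the system $x_{k+1}=\lambda^{-1/2}x_k$ is unstable.

Our proof of (6) is valid for every positive value of the constant in (5). Under the printed condition it therefore gives (6) with the factor $1/\lambda$, and this example shows that no smaller factor is possible.

### 4.2 The Metric

Take $\lambda=1$, so that the printed and corrected conditions agree, and let

$$
P_0=P_1=I,\qquad E_0=E_1=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad W_0=A_0=\begin{pmatrix}0&0\\1&0\end{pmatrix}.
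$$

The quadratic form of $M_0$ at $(a,w)\in\mathbb R^2\times\mathbb R^2$ is $(a_1+w_2)^2+3a_2^2+w_1^2\ge0$, so $\theta\in\Theta_{ci}$. One step sends $\delta_x=(1,0)^\top$ to $(0,1)^\top$, and $\delta_x^\top E_0^\top P_0^{-1}E_0\delta_x$ rises from $1$ to $4$. The same form evaluated on $\delta_h=E_0^{-1}\delta_x$ stays equal to $1$, in agreement with Theorem 1.

## References

M. Buehner and P. Young. A tighter bound for the echo state property. *IEEE Transactions on Neural Networks*, 17(3):820–824, 2006.

J. Daafouz and J. Bernussou. Parameter dependent Lyapunov functions for discrete time systems with time varying parametric uncertainties. *Systems & Control Letters*, 43(5):355–359, 2001.

M. C. de Oliveira, J. Bernussou, and J. C. Geromel. A new discrete-time robust stability condition. *Systems & Control Letters*, 37(4):261–265, 1999.

A. Gokhale, A. V. Proskurnikov, Y. Kawano, and F. Bullo. Contracting neural networks: Sharp LMI conditions with applications to integral control and deep learning. arXiv:2604.00119, 2026.

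E. Kaszkurewicz and A. Bhaya. *Matrix Diagonal Stability in Systems and Computation*. Birkhäuser, 2000.

W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. *Automatica*, 34(6):683–696, 1998.

I. R. Manchester, M. Revay, and R. Wang. Contraction-based methods for stable identification and robust machine learning: a tutorial. arXiv:2110.00207, 2021.

J. Miller and M. Hardt. Stable recurrent models. In *International Conference on Learning Representations*, 2019.

M. Revay and I. R. Manchester. Contracting implicit recurrent neural networks: Stable models with improved trainability. In *Learning for Dynamics and Control*, pages 393–403, 2020. arXiv:1912.10402.

M. Revay, R. Wang, and I. R. Manchester. A convex parameterization of robust recurrent neural networks. *IEEE Control Systems Letters*, 5(4):1363–1368, 2021.

M. M. Tobenkin, I. R. Manchester, and A. Megretski. Convex parameterizations and fidelity bounds for nonlinear identification and reduced-order modelling. *IEEE Transactions on Automatic Control*, 62(7):3679–3686, 2017.
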